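# Variance–Bias Concentration Bounds for the Kalman Filter in Stochastic Sensor Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the steady-state error covariance of a Kalman filter whose $n$ sensors are drawn at random with replacement. The system is linear and time-invariant, has positive definite process noise, and is detectable from the mean sensor information. Existing semi-definite concentration bounds approximate that mean first, so they need at least as many sensors as its rank. We bound the Riccati solution directly. Under a sample size condition on a frequency-domain leverage score, we obtain two-sided bounds whose width is set by a variance, a bias, and the largest effect of one sensor. For a transport model with $m$ states, the required number of sensors falls from order $m\log m$ to order $\log^2 m$. Under the same condition, we show that every instance attains this width, up to a logarithmic factor and an additive term of relative size $1/n$. This happens with at least a constant times the probability of drawing a sensor of near-maximal effect. When the condition fails, we give an implicitly defined upper bound. It nearly matches every bound that holds with high confidence for logarithmically fewer sensors, provided those are detectable with probability above one half.

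## I. Introduction

The accuracy of a state estimate depends on which sensors are used. For the steady-state Kalman filter, the best selection is NP-hard to find and the usual error metrics are not submodular [1]. Guarantees for greedy selection therefore rest on approximate forms of submodularity [2], [3].

Random sampling gives guarantees of another kind. Concentration inequalities (CIs) for matrices, which go back to Ahlswede and Winter [4], have been used to bound observability and controllability Gramians [5], [6]. Calle and Bopardikar [7], [8] applied them to the Kalman filter. Their main theorem, restated below as Theorem 1, encloses the steady-state error covariance between two Riccati solutions. Its accuracy parameter is $2\sqrt{\rho\log(2m/\delta)/n}$, where $1-\delta$ is the confidence and $\rho$ is at least the rank of the mean sensor information. The sharpest version known to us [9] replaces $\rho$ by a number no smaller than $\rho-1$. The matrix Chernoff inequality [10] improves the constant.

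All of these arguments first show that the sampled information matrix is close to its mean in every direction. That step ignores the dynamics, and it is impossible when there are fewer sensors than the rank of the mean. A filter, however, accumulates information along trajectories, so its covariance can concentrate much earlier and much more tightly. In this paper, we quantify that effect.

*Contributions:* We assume positive definite process noise and detectability from the mean sensor information. We make three contributions.

First, we prove a two-sided CI for the Riccati solution (Theorem 2). Its sample size condition involves a leverage score $h\le\rho/n$, and it does not require every selection to be detectable. Its bounds lie inside those of [8] when the accuracy parameter is at most $1/40$, $\delta\le1/2$, and the mean sensor information is nonsingular. The gain can be exponential in the sample size, or polynomial in $m$ in the width (Section IV). The CI also covers heterogeneous selections and uniform sampling without replacement.

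Second, we prove a lower bound for every instance that meets the sample size condition (Theorem 3). It matches our width up to a logarithmic factor and an additive term of relative size $1/n$, at a confidence level that depends on how often the most influential sensors are drawn.

Third, we give an upper bound with no leverage condition (Theorem 4). It needs only that a selection $O(\varepsilon^{-1}\log(m/\delta))$ times smaller be detectable with probability above $1/2$. It is within a factor $(1-\varepsilon)^{-2}$ of every bound that holds for the smaller selection with confidence $1-\varepsilon/2$, even one direction at a time.

Several ingredients are known. Linearizing a Riccati equation by a Lyapunov equation is standard in perturbation theory [11], and frequency-domain perturbation bounds appear in [12]. A related one-sided bias occurs in ensemble Kalman filters [13]. Our $h$ is a ridge leverage score [14] maximized over frequency. We discretize the frequency axis with a rational Bernstein–Szegő inequality of the type in [15], [16]. Theorem 4 combines the blocking idea of median-of-means estimators with a generalized Karcher mean [17].

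*Paper Organization:* Section II sets up the problem, and Section III states the results. Section IV works out three examples, and Section V concludes. The longer proofs are in the Appendix.

## II. Problem Formulation

### A. Notation

We write $\mathbb S^m$, $\mathbb S^m_+$, and $\mathbb S^m_{++}$ for the symmetric, positive semi-definite, and positive definite (p.d.) matrices of order $m$, and $\preceq$ for the semi-definite order. The symbol $\|\cdot\|$ is the Euclidean or operator norm, $^*$ is the adjoint, and $\|x\|_M^2:=x^*Mx$. Logarithms are natural.

### B. System Model

The state $x_{(t)}\in\mathbb R^m$ and the output of the $i$-th of $n_c$ candidate sensors obey
$$x_{(t+1)}=Ax_{(t)}+w_{(t)},\qquad y_{(t),i}=c_i^Tx_{(t)}+v_{(t),i}.$$
The noises are white, Gaussian, and mutually independent, with covariances $Q$ and $\sigma_i^2>0$. Repeated copies of a sensor have independent noises. Candidate $i$ has information matrix $\mathcal Z_i:=\sigma_i^{-2}c_ic_i^T$. A selection $\mathcal S$ is a sequence of indices, and $J_{\mathcal S}:=\sum_{i\in\mathcal S}\mathcal Z_i$.

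**Assumption 1.** $Q\in\mathbb S^m_{++}$.

### C. Kalman Filter

We call $\Theta\in\mathbb S^m_+$ *detectable* if the pair $(A,\Theta^{1/2})$ is, and we call $\mathcal S$ detectable if $J_{\mathcal S}$ is. For detectable $\Theta$, the filtered error covariance converges to the unique p.d. solution $\mathcal P(\Theta)$ of
$$P^{-1}=(APA^T+Q)^{-1}+\Theta; \tag{1}$$
see [18] or [8, Corollary 3]. We write $P_{\mathcal S}:=\mathcal P(J_{\mathcal S})$.

To include undetectable selections, we use the classical least-squares form of the filter [19]. Let $\mathbb H$ be the space of square-summable sequences $\xi=(\xi_t)_{t\ge0}$ in $\mathbb R^m$, read as trajectories running backward in time. Define
$$\mathcal E_\Theta(\xi):=\sum_{t\ge0}\Big(\xi_t^T\Theta\xi_t+\|\xi_t-A\xi_{t+1}\|_{Q^{-1}}^2\Big),\qquad x^T\mathcal Y(\Theta)x:=\inf_{\xi\in\mathbb H,\ \xi_0=x}\mathcal E_\Theta(\xi).$$
The infimum is the squared distance from a linear image of $x$ to a fixed subspace, so it defines a matrix $\mathcal Y(\Theta)\in\mathbb S^m_+$. We write $Y_{\mathcal S}:=\mathcal Y(J_{\mathcal S})$.

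**Lemma 1.** *Under Assumption 1, $\mathcal Y$ is monotone and concave in the semi-definite order. If $\Theta$ is detectable, then $\mathcal Y(\Theta)=\mathcal P(\Theta)^{-1}$. Otherwise, $\mathcal Y(\Theta)$ is singular.*

### D. Sampling Policy

As in [8], a *homogeneous* selection consists of $n$ independent draws from a distribution $p$ on the candidates. Selections are homogeneous unless we say otherwise, and candidates with $p_i=0$ are discarded. Thus $J_{\mathcal S}=\sum_{j=1}^nZ_j$, where the $Z_j$ are independent copies of a matrix $Z$ that equals $\mathcal Z_i$ with probability $p_i$.

**Assumption 2.** $J:=n\,\mathbb E[Z]$ is detectable.

The nominal covariance and information are $P:=\mathcal P(J)$ and $Y:=P^{-1}$.

### E. Concentration Bounds

The result that we improve is the following.

**Theorem 1** ([8, Theorem 3]). *Suppose that Assumptions 1 and 2 hold, every selection is detectable, and $Z\preceq\rho\,\mathbb E[Z]$ almost surely with $\rho\ge1$. Let $\delta\in(0,1)$, and suppose that $\epsilon:=2\sqrt{\rho\log(2m/\delta)/n}<1$. Then, with probability at least $1-\delta$,*
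$$L_S:=\mathcal P((1+\epsilon)J)\preceq P_{\mathcal S}\preceq\mathcal P((1-\epsilon)J)=:U_S.$$

Our main probabilistic tool is the matrix Bernstein inequality.

**Lemma 2** ([10, Theorem 6.1.1]). *Let $S_1,\dots,S_n$ be independent, zero-mean, complex $d_1\times d_2$ matrices with $\|S_j\|\le R$. Suppose that $\sum_j\mathbb E[S_jS_j^*]$ and $\sum_j\mathbb E[S_j^*S_j]$ have norm at most $\nu$. Then, for $s>0$,*
$$\mathbb P\Big[\big\|\textstyle\sum_jS_j\big\|>\sqrt{2\nu s}+\tfrac23Rs\Big]\le(d_1+d_2)e^{-s}.$$

### F. Problem Statement

**Problem 1.** Bound $P_{\mathcal S}$ on both sides without requiring $J_{\mathcal S}$ to approximate $J$.

**Problem 2.** Determine, for a given system and sampling distribution, how far such bounds can be tightened.

**Problem 3.** Bound $P_{\mathcal S}$ from above when it need not concentrate around $P$.

We address these problems in Sections III-A, III-B, and III-C.

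## III. Main Results

### A. Homogeneous Sensor Selection

We begin with the quantities that govern the concentration. Define
$$M:=Y+A^TQ^{-1}A,\qquad G:=M^{-1}A^TQ^{-1},$$
$$\mathcal L(\Theta):=\sum_{t\ge0}(G^T)^t\Theta G^t,\qquad H(z):=J+(I-zA)^*Q^{-1}(I-zA).$$
The matrix $G$ is the nominal smoother gain, and $\mathcal L(\Theta)$ solves the Lyapunov equation $W=G^TWG+\Theta$. Appendix A shows that $G$ is Schur stable, that $\mathcal L(J)\preceq Y$, and that $H(z)\succ0$ for $|z|=1$.

**Definition 1.** The *dynamic leverage* of candidate $i$ is $h_i:=\max_{|z|=1}\sigma_i^{-2}c_i^TH(z)^{-1}c_i$. We set $h:=\max_ih_i$.

**Definition 2.** Fix a *shape* $N\in\mathbb S^m_{++}$ and let $V:=N^{-1/2}$. With $\tilde W:=\mathcal L(Z-\mathbb E[Z])$, set
$$B:=n\,\mathcal L\big(G^T\,\mathbb E[\tilde WM^{-1}\tilde W]\,G\big).$$
The *variance*, *bias*, and *single-sensor effect* are
$$v:=n\big\|\mathbb E[(V\tilde WV)^2]\big\|,\qquad b:=\|VBV\|,\qquad\kappa:=\max_i\|V\mathcal L(\mathcal Z_i)V\|.$$

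The main cost of computing these quantities is one Lyapunov equation and one $H_\infty$ norm per candidate. We can now state the main theorem.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold. Fix a shape $N$ and $\delta\in(0,1)$, and suppose that*
$$h\,\ell\le\tfrac1{16},\qquad\text{where }\ell:=\log(24m^2/\delta). \tag{2}$$
*Define*
$$\epsilon_1:=\sqrt{2v\log(4m/\delta)}+\tfrac23\kappa\log(4m/\delta),\qquad\epsilon_2:=6\max\{b,\kappa\}\,\ell.$$
*Then*
$$\mathbb P\big[\,Y-(\epsilon_1+\epsilon_2)N\preceq Y_{\mathcal S}\preceq Y+\epsilon_1N\,\big]\ge1-\delta. \tag{3}$$
*If $Y\succ(\epsilon_1+\epsilon_2)N$, then on this event $\mathcal S$ is detectable and*
$$L:=(Y+\epsilon_1N)^{-1}\preceq P_{\mathcal S}\preceq\big(Y-(\epsilon_1+\epsilon_2)N\big)^{-1}=:U.$$

**Remark 1.** The shape $N=Y$ gives relative bounds. If $\epsilon_1+\epsilon_2<1$, they read
$$(1+\epsilon_1)^{-1}P\preceq P_{\mathcal S}\preceq(1-\epsilon_1-\epsilon_2)^{-1}P.$$

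Next, we compare Theorem 2 with Theorem 1.

**Lemma 3.** *Under Assumptions 1 and 2, $B\preceq n\sum_ip_ih_i\mathcal L(\mathcal Z_i)$. If $Z\preceq\rho\,\mathbb E[Z]$ almost surely and $N\succeq\mathcal L(J)$, as is the case for $N=Y$, then*
$$v\le\kappa\le\rho/n,\qquad b\le h\le\rho/n.$$

**Corollary 1.** *Suppose that the hypotheses of Theorem 1 hold with $\epsilon\le1/40$ and $\delta\le1/2$. Suppose also that $\mathcal L(J)\succ0$, which is true if $\mathbb E[Z]\succ0$. Then Theorem 2 applies with $N=\mathcal L(J)$, and $L_S\preceq L\preceq U\preceq U_S$.*

Corollary 1 uses only the worst-case estimates of Lemma 3. When those estimates are nearly tight and $\epsilon$ is larger, Theorem 1 can have the better constants. Section IV shows how far from tight they can be.

### B. Lower Bounds

We now show that $v$, $b$, and $\kappa$ describe the actual deviation. Define
$$D:=\|V(Y_{\mathcal S}-Y)V\|,\qquad\psi:=\max\{\sqrt v,\,b,\,\kappa\}.$$
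Since $\ell\ge\log(4m/\delta)$ and $\ell>3$, Theorem 2 gives
$$\mathbb P[D\le8\ell\psi]\ge1-\delta. \tag{4}$$

Call candidate $i$ *influential* if $\|V\mathcal L(\mathcal Z_i)V\|\ge\kappa/2$, and let $p_+$ be the total probability of the influential candidates. Set
$$\alpha:=\min\{1,np_+\},\qquad\mu:=\|V\mathcal L(J)V\|/n.$$
The number $\alpha$ is within a constant factor of the probability that $\mathcal S$ contains an influential sensor. If $N\succeq\mathcal L(J)$, then $\mu\le1/n$.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold.*

*(i) For every $n$, $\ \mathbb E[Y_{\mathcal S}]\preceq Y-B/(1+h)$.*

*(ii) There is an absolute constant $c>0$ such that, if (2) holds for some $\delta\in(0,1)$, then for every shape $N$,*
$$\mathbb P[D\ge c\psi-\mu]\ge c\alpha.$$

**Remark 2.** Theorem 3 limits every possible bound centered at $Y$. Assume (2), take $N_0\succ0$, and use the shape $N=N_0+\mathcal L(J)/n$, for which $\mu\le1$. Suppose that $Y-N_0\preceq Y_{\mathcal S}\preceq Y+N_0$ holds with probability greater than $1-c\alpha$. Then $D\le1$ with that probability, so part (ii) forces $\psi\le2/c$. By (4), the half-width of our bound is at most $(16\ell/c)(N_0+\mathcal L(J)/n)$.

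The term $\mu$ cannot be deleted. A pool with a single candidate has $D=0$ and $\kappa=\mu$.

### C. Small Selections

When (2) fails, $P_{\mathcal S}$ may be far from $P$. We then center the bound elsewhere. Let $k,r\in\mathbb N$ satisfy $kr\le n$, let $\mathcal S'$ be a selection of $k$ draws from $p$, and let $Y':=\mathcal Y(rJ_{\mathcal S'})$.

**Theorem 4.** *Suppose that Assumption 1 holds and that $\mathcal S'$ is detectable with probability greater than $1/2$. Then the equation*
$$U_*=2\,\mathbb E\big[(U_*^{-1}+Y')^{-1}\big] \tag{5}$$
*has a p.d. solution. Every such solution has the following properties for all $\varepsilon\in(0,1)$.*

*(i) With probability at least $1-me^{-r\varepsilon/2}$, the selection $\mathcal S$ is detectable and $P_{\mathcal S}\preceq(1-\varepsilon)^{-1}U_*$.*

*(ii) Let $U'\in\mathbb S^m$ satisfy, for each fixed $x\in\mathbb R^m$,*
$$\mathbb P\big[\mathcal S'\text{ is detectable and }x^TP_{\mathcal S'}x\le x^TU'x\big]\ge1-\varepsilon/2.$$
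*Then $U_*\preceq(1-\varepsilon)^{-1}U'$.*

*(iii) If $\mathcal S'$ is detectable almost surely, then $U_*\preceq\mathbb E[P_{\mathcal S'}]$.*

**Remark 3.** The choice $r=\lceil2\varepsilon^{-1}\log(m/\delta)\rceil$ gives confidence $1-\delta$. For Schur stable $A$, the detectability hypothesis is automatic. The bound is not in closed form, because (5) averages over selections, and we make no claim about the cost of evaluating it.

### D. Heterogeneous and Constrained Sensor Selection

A heterogeneous selection draws from several pools, and a constrained selection limits the number of copies of each candidate [8]. Theorem 2 extends to the former, and to the latter when the limits are enforced by sampling without replacement.

**Corollary 2.** *Theorem 2 also holds for the following policies.*

*(i) The $Z_j$ are independent but have different distributions on $\{0,\mathcal Z_1,\dots,\mathcal Z_{n_c}\}$. Here each $n\,\mathbb E[\cdot]$ in the definitions is replaced by the corresponding sum over $j$.*

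*(ii) The $n$ sensors are drawn uniformly without replacement from a pool holding $k_i$ copies of candidate $i$. Here the parameters are computed for $p_i=k_i/\sum_lk_l$.*

*Proof.* The proof of Theorem 2 uses independence but not identical distribution, which gives (i).

Randomness enters that proof only through Lemma 2, applied to linear images of $J_{\mathcal S}-J$. In [10], Lemma 2 is derived by Markov's inequality from a bound on $\mathbb E\operatorname{tr}e^{\theta F}$, where $F$ is the Hermitian dilation of the sum. The function $\operatorname{tr}e^{\theta F}$ is convex in $J_{\mathcal S}$. The expectation of a convex function of the sum is no larger for uniform sampling without replacement than with replacement [20], [21, Section D]. This gives (ii). ∎

## IV. Examples

The following examples can be evaluated by hand. We use $N=Y$ throughout.

### A. Exponentially Fewer Sensors

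Consider transport on a ring. Let $A$ be the cyclic shift on $\mathbb R^m$, let $Q=qI$ with $q\le1/m$, and draw uniformly from the $m$ coordinate sensors with unit noise. Then $\rho\ge m$, so Theorem 1 needs $n>4m\log(2m/\delta)$.

Define $g\in(0,1)$ by $(1-g)^2/g=qn/m$. Substitution in (1) gives
$$Y=\frac{n}{m(1-g)}I,\qquad M=\frac1{gq}I,\qquad G=gA^T.$$
We sum geometric series, using $A^m=I$ and the factorization (8) below, to obtain
$$h=\frac mn\cdot\frac{1-g}{1+g}\cdot\frac{1+g^m}{1-g^m},\qquad\kappa=\frac mn\cdot\frac{1-g}{1-g^{2m}}.$$

Let $a:=m(1-g)$. Then $a\le\sqrt{mqn}\le\sqrt n$ and $1-g^m\ge1-e^{-a}\ge a/(1+a)$. Hence $h,\kappa\le(1+a)/n\le2/\sqrt n$. By Lemma 3, the same bound holds for $v$ and $b$.

Theorem 2 therefore gives relative accuracy $\varepsilon\in(0,1)$ with
$$n=O\big(\varepsilon^{-4}\log^2(2m/\delta)\big)$$
sensors. For large $m$ this is less than $m$, so $J_{\mathcal S}$ is singular and no bound $J_{\mathcal S}\succeq(1-\epsilon)J$ with $\epsilon<1$ can hold.

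### B. A Smaller Width

Let $A=I$, $g_k:=1-4^{-k}$, and $Q=\operatorname{diag}((1-g_k)^2/g_k)$ for $k=1,\dots,m$. Let the sensor vector be uniform on $\{\pm1\}^m$, with noise variance $n$. Then $\rho\ge m$ and
$$J=I,\quad Y=\operatorname{diag}(4^k),\quad G=\operatorname{diag}(g_k),\quad M=\operatorname{diag}(16^k),\quad h=m/n.$$

For a sign vector $s$, the $(k,l)$ entry of $V\mathcal L(ss^T)V$ has modulus $2^{-k-l}/(1-g_kg_l)\le2^{-|k-l|}$. Summing over a row gives
$$\|V\mathcal L(ss^T)V\|\le3. \tag{6}$$
Thus $v\le\kappa\le3/n$ and $b\le m/n$. For $n\ge16m\ell$, our relative width is
$$O\big(\sqrt{\ell/n}+m\ell/n\big).$$

In contrast, $\mathcal L(J)\succeq Y/2$ and (11) below give $U_S^{-1}\preceq(1-\epsilon/2)Y$. The relative width of Theorem 1 is therefore at least $\sqrt{m\log(2m/\delta)/n}$. For $n\ge16m^2\ell$, this exceeds ours by a factor of order at least $\sqrt m$.

The bias term is needed here. Since $1-g_kg_m\le\frac54\,4^{-k}$ for $k<m$,
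$$b\ge\frac{B_{mm}}{Y_{mm}}=\frac{g_m^2}{n(1+g_m)}\sum_{k<m}\frac{16^{-k}}{(1-g_kg_m)^2}\ge\frac{m-1}{5n}.$$
This dominates $\sqrt v$ and $\kappa$ when $n\ll m^2$.

### C. The Leverage Condition Cannot Be Removed

Keep $A$ and $Q$ from Section IV-B, and let $n=m^2$ with $m\ge2$. Take an orthonormal basis $u_1,\dots,u_m$ with $u_1=m^{-1/2}(1,\dots,1)^T$. Set $p_1=1/n$, $p_i=(m+1)/n$ for $i\ge2$, and $\mathcal Z_i=u_iu_i^T/(np_i)$.

Again $J=I$. We have $h_1=1$ and $h_i=1/(m+1)$ for $i\ge2$. By (6) and Lemma 3, $v\le\kappa\le3/m$ and $b\le4/m$. Hence $\epsilon_1+\epsilon_2\to0$ as $m\to\infty$ for fixed $\delta$.

However, candidate 1 is missed with probability $(1-1/n)^n\ge1/4$, and the selection is then undetectable. So (3) fails for each fixed $\delta<1/4$ and large $m$.

## V. Conclusion

Under a condition on the dynamic leverage, the deviation of the steady-state Kalman filter is governed by a variance, a bias, and a single-sensor effect. The resulting bounds can need exponentially fewer sensors than earlier ones, and they are nearly tight on each instance in the sense of Theorem 3. Two questions remain open: whether the logarithm multiplying the bias is necessary, and whether the bound of Theorem 4 has an explicit counterpart.

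## Appendix

### A. Proof of Lemma 1

For each $x$, the quantity $x^T\mathcal Y(\Theta)x$ is an infimum of increasing affine functions of $\Theta$. This proves monotonicity and concavity.

Next, let $J$ be any detectable matrix, and define $P$, $Y$, $M$, $G$ from it as before. The matrix inversion lemma and (1) give
$$Q^{-1}-Q^{-1}AM^{-1}A^TQ^{-1}=(APA^T+Q)^{-1}=Y-J.$$
Completing the square in $x'$ then yields, for all $x,x'\in\mathbb C^m$,
$$x^*Jx+\|x-Ax'\|^2_{Q^{-1}}=\|x\|_Y^2-\|x'\|_Y^2+\|x'-Gx\|_M^2. \tag{7}$$

Setting $x'=Gx$ in (7) gives
$$Y-G^TYG=J+(I-AG)^TQ^{-1}(I-AG).$$
The matrix $I-AG=Q(APA^T+Q)^{-1}$ is invertible, so $Y-G^TYG\succ J$. Hence $G$ is Schur stable and $\mathcal L(J)\preceq Y$.

Setting $x'=zx$ with $|z|=1$ gives
$$H(z)=(zI-G)^*M(zI-G)\succ0. \tag{8}$$

For $\xi\in\mathbb H$, let $u_t:=M^{1/2}(\xi_{t+1}-G\xi_t)$. Since $G$ is stable, $\xi\mapsto(\xi_0,u)$ is a bijection from $\mathbb H$ to $\mathbb R^m\times\mathbb H$. Summing (7) along $\xi$ gives
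$$\mathcal E_J(\xi)=\xi_0^TY\xi_0+\|u\|^2. \tag{9}$$
Therefore $\mathcal Y(J)=Y$.

Finally, let $\Theta$ be undetectable. There is a complex $w\ne0$ with $Aw=\lambda w$, $|\lambda|\ge1$, and $\Theta w=0$. For $s\in(0,1)$, the sequence $\xi_t=(s/\lambda)^tw$ satisfies $\xi_t-A\xi_{t+1}=(1-s)\xi_t$. Hence
$$w^*\mathcal Y(\Theta)w\le\mathcal E_\Theta(\operatorname{Re}\xi)+\mathcal E_\Theta(\operatorname{Im}\xi)\le\frac{1-s}{1+s}\|w\|^2_{Q^{-1}}.$$
Letting $s\to1$ shows that $\mathcal Y(\Theta)$ is singular. ∎

### B. Proof of Theorem 2

We first expand $\mathcal Y$ around $J$. We then reduce a maximum over frequencies to a finite set, and finally apply Lemma 2 three times.

*Step 1: An exact expansion.* Define bounded operators $\mathcal O:\mathbb R^m\to\mathbb H$ and $\mathcal T:\mathbb H\to\mathbb H$ by
$$(\mathcal Ox)_t:=G^tx,\qquad(\mathcal Tu)_t:=\sum_{s<t}G^{t-1-s}M^{-1/2}u_s.$$
The inverse of the bijection in Appendix A is $\xi=\mathcal Ox+\mathcal Tu$. Let matrices act on $\mathbb H$ term by term, and for $\Delta\in\mathbb S^m$ set
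$$\Gamma(\Delta):=\mathcal T^*\Delta\mathcal O,\qquad\mathcal D(\Delta):=\mathcal T^*\Delta\mathcal T.$$
Note that $\mathcal L(\Delta)=\mathcal O^*\Delta\mathcal O$.

Suppose that $J+\Delta\succeq0$, and let $X:=\mathcal Y(J+\Delta)-Y$. Since $\mathcal E_{J+\Delta}(\xi)=\mathcal E_J(\xi)+\langle\xi,\Delta\xi\rangle$, equation (9) gives
$$x^TXx=x^T\mathcal L(\Delta)x+\inf_{u\in\mathbb H}\Big\{2\langle\Gamma(\Delta)x,u\rangle+\langle u,(I+\mathcal D(\Delta))u\rangle\Big\}. \tag{10}$$
The choice $u=0$ shows that
$$X\preceq\mathcal L(\Delta). \tag{11}$$

The transfer function of $\mathcal T$ is $T(z):=(zI-G)^{-1}M^{-1/2}$. By Parseval's identity,
$$\|\mathcal D(\Delta)\|\le\eta(\Delta):=\max_{|z|=1}\|T(z)^*\Delta T(z)\|.$$
If $\eta(\Delta)<1$, then $I+\mathcal D(\Delta)\succeq(1-\eta(\Delta))I$, and (10) yields
$$X\succeq\mathcal L(\Delta)-\frac{\Gamma(\Delta)^*\Gamma(\Delta)}{1-\eta(\Delta)}. \tag{12}$$

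On the unit circle, (8) gives $TT^*=H^{-1}$ and $T^*JT\preceq T^*HT=I$. In particular, $\eta(\mathcal Z_i)=h_i$ and $\eta(J)\le1$. Together with Definition 2, this gives
$$\|\mathcal Z_i^{1/2}\mathcal T\|^2\le h_i,\qquad\mathcal D(J)\preceq I,\qquad\|\mathcal Z_i^{1/2}\mathcal OV\|^2\le\kappa. \tag{13}$$

The adjoint of $\mathcal T$ is $(\mathcal T^*y)_s=M^{-1/2}\sum_{t>s}(G^T)^{t-1-s}y_t$. Therefore
$$(\Gamma(\Delta)x)_s=M^{-1/2}\mathcal L(\Delta)G^{s+1}x,\qquad\Gamma(\Delta)^*\Gamma(\Delta)=\mathcal L\big(G^T\mathcal L(\Delta)M^{-1}\mathcal L(\Delta)G\big). \tag{14}$$
By the Cayley–Hamilton theorem, every sequence $\Gamma(\Delta)x$ satisfies the same linear recurrence of order $m$. These sequences thus lie in one subspace of $\mathbb H$ of dimension at most $m^2$. In an orthonormal basis of that subspace, every $\Gamma(\Delta)$ is a matrix with at most $m^2$ rows.

*Step 2: Finitely many frequencies.* The next lemma follows from a rational Bernstein–Szegő inequality; compare [15], [16]. We include the classical zero-counting proof.

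**Lemma 4.** *There is a set $\Omega$ of $5m$ points on the unit circle, depending only on $G$, such that for all $\Delta\in\mathbb S^m$,*
$$\cos(\pi/5)\,\eta(\Delta)\le\max_{z\in\Omega}\|T(z)^*\Delta T(z)\|.$$

*Proof.* Write $z=e^{\mathrm i\omega}$ and $\chi(z):=\det(zI-G)=\prod_k(z-a_k)$, where $|a_k|<1$. Let $\mathcal R$ be the space of functions $\tau(\omega)/|\chi(z)|^2$, where $\tau$ is a real trigonometric polynomial of degree at most $m$. A nonzero member of $\mathcal R$ has at most $2m$ zeros per period.

Define a smooth phase $\theta(\omega)$ by
$$e^{\mathrm i\theta(\omega)}=\prod_k\frac{z-a_k}{1-\bar a_kz}=\frac{z^{-m}\chi(z)^2}{|\chi(z)|^2}.$$
Its derivative is $\sum_k(1-|a_k|^2)/|z-a_k|^2>0$, and it increases by $2\pi m$ per period. We use $\theta$ as the variable from now on. The display shows that $\cos(\theta-\theta_0)\in\mathcal R$ for every $\theta_0$.

We claim that every $f\in\mathcal R$ with $\max|f|<1$ satisfies $|f'|\le\sqrt{1-f^2}$. Fix $\theta_1$. After replacing $f$ by $-f$ if necessary, assume that $f'(\theta_1)\ge0$. Choose $\theta_0$ with $\theta_1\in(\theta_0-\pi,\theta_0)$ and $\cos(\theta_1-\theta_0)=f(\theta_1)$.

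The function $\cos(\theta-\theta_0)-f(\theta)$ lies in $\mathcal R$ and has sign $(-1)^k$ at $\theta_0+k\pi$. It thus has exactly one zero in each of the $2m$ intervals per period between these points. In particular, it passes from negative to positive at $\theta_1$. Its derivative there is nonnegative, so
$$f'(\theta_1)\le-\sin(\theta_1-\theta_0)=\sqrt{1-f(\theta_1)^2}.$$
This proves the claim.

It follows that $\arccos f$ is 1-Lipschitz in $\theta$. By a limit, the same holds when $\max|f|=1$. Let $\Omega$ consist of the $5m$ points with $\theta\in(2\pi/5)\mathbb Z$. A maximizer of $|f|$ is within $\pi/5$ of one of them. Hence $\max_\Omega|f|\ge\cos(\pi/5)\max|f|$ for every $f\in\mathcal R$.

By the adjugate formula, $y^*T(z)^*\Delta T(z)y\in\mathcal R$ for each $y\in\mathbb C^m$. Maximizing over unit vectors $y$ proves the lemma. ∎

*Step 3: Concentration.* Let $\tilde Z_j:=Z_j-\mathbb E[Z_j]$ and $\Delta:=\sum_j\tilde Z_j$, so that $X=Y_{\mathcal S}-Y$.

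(a) The matrices $V\mathcal L(\tilde Z_j)V$ have norm at most $\kappa$, since each is a difference of two matrices between $0$ and $\kappa I$. Their variance parameter is $v$. By Lemma 2, $\|V\mathcal L(\Delta)V\|\le\epsilon_1$, except with probability at most $\delta/2$.

(b) Fix $z\in\Omega$. The matrices $T^*\tilde Z_jT$ have norm at most $h$, and
$$\sum_j\mathbb E[(T^*\tilde Z_jT)^2]\preceq\sum_j\mathbb E[(T^*Z_jT)^2]\preceq h\,T^*JT\preceq hI.$$
Lemma 2, a union bound over $\Omega$, Lemma 4, and (2) give
$$\eta(\Delta)\le\frac{\sqrt{2h\ell}+\frac23h\ell}{\cos(\pi/5)}\le0.49,$$
except with probability at most $10m^2e^{-\ell}$.

(c) Let $w:=\max\{b,\kappa\}$ and
$$F_j:=\Gamma(Z_j)V=(\mathcal T^*Z_j^{1/2})(Z_j^{1/2}\mathcal OV).$$
By (13), $\|F_j\|\le\sqrt{h\kappa}$ and $F_jF_j^*\preceq\kappa\mathcal D(Z_j)$. By (13) and (14), the centered matrices $\tilde F_j:=\Gamma(\tilde Z_j)V$ satisfy
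$$\|\tilde F_j\|\le2\sqrt{h\kappa},\qquad\sum_j\mathbb E[\tilde F_j\tilde F_j^*]\preceq\kappa\mathcal D(J)\preceq\kappa I,\qquad\sum_j\mathbb E[\tilde F_j^*\tilde F_j]=VBV.$$
Lemma 2 and (2) give
$$\|\Gamma(\Delta)V\|\le\sqrt{2w\ell}+\tfrac43\sqrt{h\kappa}\,\ell\le\big(\sqrt2+\tfrac13\big)\sqrt{w\ell},$$
except with probability at most $(m^2+m)e^{-\ell}$.

The total failure probability is at most $\delta/2+12m^2e^{-\ell}=\delta$. When all three estimates hold, (11) gives $X\preceq\epsilon_1N$. Since $(\sqrt2+\frac13)^2/0.51<6$, inequality (12) gives $X\succeq-(\epsilon_1+\epsilon_2)N$. This proves (3). The last assertion of the theorem follows from Lemma 1 by inversion. ∎

### C. Proofs of Lemma 3 and Corollary 1

By (13), $\Gamma(\mathcal Z_i)^*\Gamma(\mathcal Z_i)\preceq h_i\mathcal L(\mathcal Z_i)$. Centering does not increase a second moment, so (14) gives
$$B\preceq n\sum_ip_ih_i\mathcal L(\mathcal Z_i)\preceq h\mathcal L(J).$$
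If $N\succeq\mathcal L(J)$, this implies $b\le h$. In the same way,
$$n\,\mathbb E[(V\tilde WV)^2]\preceq\kappa V\mathcal L(J)V\preceq\kappa I,$$
so $v\le\kappa$. Finally, $\mathcal Z_i\preceq(\rho/n)J$ gives $h_i=\eta(\mathcal Z_i)\le\rho/n$ and $\mathcal L(\mathcal Z_i)\preceq(\rho/n)N$. This proves Lemma 3.

For the corollary, let $N=\mathcal L(J)$. By (11), $U_S^{-1}\preceq Y-\epsilon N$. To bound $L_S^{-1}$, fix $x$ and let $a:=\|J^{1/2}\mathcal Ox\|$, so that $a^2=x^TNx$. By (9) and $\|J^{1/2}\mathcal T\|\le1$,
$$x^T(L_S^{-1}-Y)x=\inf_u\big\{\|u\|^2+\epsilon\|J^{1/2}(\mathcal Ox+\mathcal Tu)\|^2\big\}\ge\min_{s\ge0}\big\{s^2+\epsilon\max\{a-s,0\}^2\big\}=\frac{\epsilon a^2}{1+\epsilon}.$$

It remains to verify (2), $\epsilon_1+\epsilon_2\le\epsilon$, and $\epsilon_1\le\epsilon/(1+\epsilon)$. For $\delta\le1/2$, we have $\log(4m/\delta)\le\frac32\log(2m/\delta)$ and $\ell\le3\log(2m/\delta)$. Lemma 3 then gives
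$$h\ell\le\tfrac34\epsilon^2,\qquad\epsilon_1\le\tfrac{\sqrt3}2\epsilon+\tfrac14\epsilon^2,\qquad\epsilon_2\le\tfrac92\epsilon^2.$$
All three requirements follow for $\epsilon\le1/40$. ∎

### D. Proof of Theorem 3

We keep $\tilde Z_j$, $\Delta$, and $X$ from Step 3.

*Part (i).* Fix $x$. Let $g_j:=\Gamma(\tilde Z_j)x$, $g:=\sum_jg_j$, and $s:=1/(1+h)$. Then $\mathbb E\|g\|^2=x^TBx$. Taking $u=-sg$ in (10) gives
$$-x^TXx\ge R:=-x^T\mathcal L(\Delta)x+2s\|g\|^2-s^2\langle g,(I+\mathcal D(\Delta))g\rangle. \tag{15}$$

Expand $\langle g,\mathcal D(\Delta)g\rangle$ as a triple sum. By independence and centering, a term has mean zero unless its three indices agree. Since $\mathcal D(\tilde Z_j)\preceq\mathcal D(Z_j)\preceq hI$,
$$\mathbb E\langle g,\mathcal D(\Delta)g\rangle=\sum_j\mathbb E\langle g_j,\mathcal D(\tilde Z_j)g_j\rangle\le h\,x^TBx.$$
Hence $\mathbb E[R]\ge(2s-s^2(1+h))\,x^TBx=x^TBx/(1+h)$, which proves (i).

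*Part (ii).* We may assume that $\psi>0$. Condition (2) gives $h\le1/(16\log24)<0.02$. We use the Paley–Zygmund inequality: for a random variable $F\ge0$ with positive mean,
$$\mathbb P[F\ge\mathbb E[F]/2]\ge\frac{\mathbb E[F]^2}{4\,\mathbb E[F^2]}.$$
In the first two cases below, we find $F$ with $0\le F\le D$, $\mathbb E[F]\ge c_1\psi$, and $\mathbb E[F^2]\le c_2\psi^2$, for absolute constants $c_1,c_2>0$. This proves the claim in those cases, even without $\mu$ and $\alpha$.

*Case 1: $\sqrt v\le b$ and $\kappa\le1000b$.* Choose $x=Vy$ with $\|y\|=1$ and $x^TBx=b$. Let $F:=\max\{R,0\}$. By (15) and the proof of part (i), $F\le D$ and $\mathbb E[F]\ge b/2$.

We have $I+\mathcal D(\Delta)=I-\mathcal D(J)+\mathcal D(J_{\mathcal S})\succeq0$. Therefore $F\le|x^T\mathcal L(\Delta)x|+2\|g\|^2$. The first term has second moment at most $v\le b^2$. For the second, $\|g_j\|^2\le4h\kappa$ gives
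$$\mathbb E\|g\|^4\le\sum_j\mathbb E\|g_j\|^4+3\Big(\sum_j\mathbb E\|g_j\|^2\Big)^2\le4h\kappa b+3b^2\le83b^2.$$
Since $b\le\psi\le1000b$, the variable $F$ has the required moments.

*Case 2: $b\le\sqrt v$ and $\kappa\le1000\sqrt v$.* Let $S_j:=V\mathcal L(\tilde Z_j)V$ and $S:=\sum_jS_j$. Choose a unit vector $y$ with $\mathbb E[y^TS^2y]=v$.

In the expansion of $\mathbb E[y^TS^4y]$, the terms with four equal indices sum to at most $\kappa^2v$. The other terms with nonzero mean come from $S_j^2S_k^2$, $S_jS_k^2S_j$, and $S_jS_kS_jS_k$ with $j\ne k$. The first two contribute at most $(v/n)^2$ each, because $\|\mathbb E[S_j^2]\|=v/n$. So does the third, by the Cauchy–Schwarz inequality applied to $\langle S_kS_jy,S_jS_ky\rangle$. Thus
$$\mathbb E[y^TS^4y]\le\kappa^2v+3v^2\le(10^6+3)v^2.$$

Define a real random variable $\lambda$ by $\mathbb E[f(\lambda)]=\mathbb E[y^Tf(S)y]$ for all $f$. It has mean zero and variance $v$. By Hölder's inequality,
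$$\mathbb E|\lambda|\ge v^{3/2}/\mathbb E[\lambda^4]^{1/2}\ge\sqrt v/1001.$$
Let $F:=y^TS_-y$, where $S_-\succeq0$ is the negative part of $S$. Then $\mathbb E[F]=\mathbb E|\lambda|/2$ and $\mathbb E[F^2]\le v$. By (11), $S\succeq VXV\succeq-DI$, so $F\le D$. Since $\sqrt v\le\psi\le1000\sqrt v$, this case is complete.

*Case 3: $\kappa>1000\max\{\sqrt v,b\}$.* Here $\psi=\kappa$. Condition on the first draw being a given influential candidate $i$. Choose $x=Vy$ with $\|y\|=1$ and $x^T\mathcal L(\mathcal Z_i)x\ge\kappa/2$.

The sum $\Delta':=\sum_{j\ge2}\tilde Z_j$ is independent of the first draw. Step 3(b) applies to it and gives $\eta(\Delta')\le0.49$, except with probability at most $10m^2e^{-\ell}\le5/12$. By Markov's inequality, each of the bounds
$$|x^T\mathcal L(\Delta')x|\le\sqrt{8v},\qquad\|\Gamma(\Delta')x\|\le\sqrt{8b}$$
fails with probability at most $1/8$. So all three hold with conditional probability at least $1/3$. In that event,
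$$\eta(\Delta)\le0.49+h\le0.51,\qquad x^T\mathcal L(\Delta)x\ge\kappa/2-\mu-\sqrt{8v}\ge0.497\kappa-\mu,$$
$$\|\Gamma(\Delta)x\|^2\le\big(2\sqrt{h\kappa}+\sqrt{8b}\big)^2\le0.14\kappa.$$
By (12), the event $\mathcal A:=\{D\ge\kappa/5-\mu\}$ then occurs.

The same argument applies to each of the $n$ draws. Let $K$ count the influential draws. Then $\mathbb E[K\mathbf 1_{\mathcal A}]\ge np_+/3$ and $\mathbb E[K^2]\le np_++(np_+)^2$. The Cauchy–Schwarz inequality gives
$$\mathbb P[\mathcal A]\ge\frac{np_+}{9(1+np_+)}\ge\frac\alpha{18}.$$
Taking the smallest constant from the three cases completes the proof. ∎

### E. Proof of Theorem 4

We first solve (5). The map $\Phi(U):=2\,\mathbb E[(U^{-1}+Y')^{-1}]$ is monotone and continuous on $\mathbb S^m_{++}$. There are finitely many selections. By Lemma 1, there are thus $y_0,y_1>0$ such that $Y'\preceq y_1I$ always and $Y'\succeq y_0I$ whenever $\mathcal S'$ is detectable.

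It follows that $\Phi(I/y_1)\succeq I/y_1$. Also, for all sufficiently large $t\ge1/y_1$,
$$\Phi(tI)\preceq2t\Big(\mathbb P[\mathcal S'\text{ is undetectable}]+\frac1{1+ty_0}\Big)I\preceq tI.$$
The iterates of $\Phi$ from $tI$ therefore decrease and stay above $I/y_1$. Their limit is a p.d. solution of (5).

For any such solution, let $\hat Y:=U_*^{1/2}Y'U_*^{1/2}$. Then (5) reads
$$\mathbb E[(I+\hat Y)^{-1}]=I/2. \tag{16}$$

*Part (i).* Split the first $kr$ draws into blocks $\mathcal S_1,\dots,\mathcal S_r$ of size $k$. By the monotonicity and concavity in Lemma 1,
$$Y_{\mathcal S}\succeq\frac1r\sum_{l=1}^r\mathcal Y(rJ_{\mathcal S_l}).$$
Hence $U_*^{1/2}Y_{\mathcal S}U_*^{1/2}\succeq\frac1r\sum_l\hat Y_l$, where the $\hat Y_l$ are independent copies of $\hat Y$.

For $t\ge0$, we have $(1+t)/2\le e^{(t-1)/2}$, that is, $e^{-t/2}\le2e^{-1/2}/(1+t)$. By (16), $\mathbb E[e^{-\hat Y/2}]\preceq e^{-1/2}I$. Following [4], we apply the Golden–Thompson inequality $\operatorname{tr}e^{F+F'}\le\operatorname{tr}(e^Fe^{F'})$ for symmetric matrices once per block. This gives
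$$\mathbb E\operatorname{tr}\exp\Big(-\tfrac12\sum_l\hat Y_l\Big)\le me^{-r/2}.$$

By Markov's inequality, the least eigenvalue of $\sum_l\hat Y_l$ is at most $(1-\varepsilon)r$ with probability at most $me^{-r\varepsilon/2}$. Outside this event, $Y_{\mathcal S}\succeq(1-\varepsilon)U_*^{-1}$, and Lemma 1 gives (i).

*Parts (ii) and (iii).* Fix $x\ne0$, and let $y:=U_*^{1/2}x/\|U_*^{1/2}x\|$. The function $\varphi(t):=t/(1+t)$ is concave and increasing. When $\mathcal S'$ is detectable, Lemma 1 gives $(Y')^{-1}\preceq P_{\mathcal S'}$. Jensen's inequality then yields
$$y^T(I+\hat Y)^{-1}y=y^T\varphi(\hat Y^{-1})y\le\varphi(y^T\hat Y^{-1}y)\le\varphi\Big(\frac{x^TP_{\mathcal S'}x}{x^TU_*x}\Big). \tag{17}$$
In every case, the left side is at most $1$.

For (ii), let $a:=x^TU'x/x^TU_*x$, and let $\beta\ge1-\varepsilon/2$ be the probability of the event in the hypothesis. That event is nonempty, so $a>0$. By (16) and (17),
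$$\tfrac12\le\beta\varphi(a)+1-\beta=1-\frac\beta{1+a}.$$
Hence $a\ge2\beta-1\ge1-\varepsilon$. As $x$ is arbitrary, (ii) follows.

For (iii), take expectations in (17) and apply Jensen's inequality again. This gives $\frac12\le\varphi\big(x^T\mathbb E[P_{\mathcal S'}]x/x^TU_*x\big)$, so $x^TU_*x\le x^T\mathbb E[P_{\mathcal S'}]x$. ∎

## References

[1] H. Zhang, R. Ayoub, and S. Sundaram, "Sensor selection for Kalman filtering of linear dynamical systems: Complexity, limitations and greedy algorithms," *Automatica*, vol. 78, pp. 202–210, 2017.

[2] L. F. O. Chamon, G. J. Pappas, and A. Ribeiro, "Approximate supermodularity of Kalman filter sensor selection," *IEEE Trans. Autom. Control*, vol. 66, no. 1, pp. 49–63, 2021.

[3] A. Hashemi, M. Ghasemi, H. Vikalo, and U. Topcu, "Randomized greedy sensor selection: Leveraging weak submodularity," *IEEE Trans. Autom. Control*, vol. 66, no. 1, pp. 199–212, 2021.

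[4] R. Ahlswede and A. Winter, "Strong converse for identification via quantum channels," *IEEE Trans. Inf. Theory*, vol. 48, no. 3, pp. 569–579, 2002.

[5] S. D. Bopardikar, "A randomized approach to sensor placement with observability assurance," *Automatica*, vol. 123, 109340, 2021.

[6] M. Siami, A. Olshevsky, and A. Jadbabaie, "Deterministic and randomized actuator scheduling with guaranteed performance bounds," *IEEE Trans. Autom. Control*, vol. 66, no. 4, pp. 1686–1701, 2021.

[7] C. I. Calle and S. D. Bopardikar, "Probabilistic performance bounds for randomized sensor selection in Kalman filtering," in *Proc. American Control Conference*, 2021, pp. 4395–4400.

[8] C. I. Calle and S. D. Bopardikar, "A concentration-based approach for optimizing the estimation performance in stochastic sensor selection," arXiv:2303.07903, 2023.

[9] C. I. Calle and S. D. Bopardikar, "Matrix concentration inequalities for sensor selection," arXiv:2403.06032, 2024.

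[10] J. A. Tropp, "An introduction to matrix concentration inequalities," *Found. Trends Mach. Learn.*, vol. 8, no. 1–2, pp. 1–230, 2015.

[11] J.-G. Sun, "Perturbation theory for algebraic Riccati equations," *SIAM J. Matrix Anal. Appl.*, vol. 19, no. 1, pp. 39–65, 1998.

[12] R. Newton, L. Balzano, and P. Seiler, "A frequency domain approach to bounding Riccati equation perturbations," arXiv:2609.38515, 2026.

[13] P. Del Moral, B. Nasri, and B. Rémillard, "Fluctuations and long-time stability of multivariate ensemble Kalman filters," arXiv:2601.17392, 2026.

[14] A. El Alaoui and M. W. Mahoney, "Fast randomized kernel ridge regression with statistical guarantees," in *Advances in Neural Information Processing Systems*, 2015.

[15] P. Borwein, T. Erdélyi, and J. Zhang, "Chebyshev polynomials and Markov–Bernstein type inequalities for rational spaces," *J. London Math. Soc.*, vol. 50, pp. 501–519, 1994.

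[16] P. Borwein and T. Erdélyi, "Sharp extensions of Bernstein's inequality to rational spaces," *Mathematika*, vol. 43, pp. 413–423, 1996.

[17] M. Pálfia, "Operator means of probability measures and generalized Karcher equations," *Adv. Math.*, vol. 289, pp. 951–1007, 2016.

[18] B. D. O. Anderson and J. B. Moore, *Optimal Filtering*. Prentice-Hall, 1979.

[19] H. E. Rauch, F. Tung, and C. T. Striebel, "Maximum likelihood estimates of linear dynamic systems," *AIAA J.*, vol. 3, no. 8, pp. 1445–1450, 1965.

[20] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, no. 301, pp. 13–30, 1963.

[21] D. Gross and V. Nesme, "Note on sampling without replacing from a finite collection of matrices," arXiv:1001.2738, 2010.
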